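\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\nlog}{nlog}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\im}{\imath}
\newcommand{\T}{\mathrm{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\so}{\mathcal{SO}}
\newcommand{\skewm}{\mathbf{Skew}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fg}{\mathfrak{g}}
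\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\qi}{\mathbf{i}}
\newcommand{\qj}{\mathbf{j}}

\title{The Series of the Nearby Logarithm:\\ A Sharp Convergence Bound from the Tangent Conjugate Locus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a real skew-symmetric matrix outside the tangent conjugate locus. Along a curve $\dot Q=QY(t)$ of special orthogonal matrices that starts at $\exp(A)$, the nearby logarithm has a power series in the velocity $Y$. For $A=0$ this is the Magnus series. We show that, in every conjugation-invariant norm, the series converges whenever the length of the curve is less than the distance from $A$ to the tangent conjugate locus, and that no larger bound is valid for all curves. The result holds in every nonabelian compact connected Lie group. In particular, for $n\geq4$ the Magnus series of a real skew-symmetric $n\times n$ function $Y$ converges if the sum of its two largest absolute angles has integral less than $2\pi$. The classical Moan--Niesen condition requires this of twice the largest angle. For such $Y$, the new criterion contains every valid criterion that bounds the integral of a norm of $Y$.
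\end{abstract}

\section{Introduction}\label{sec:intro}

Series for the logarithm of a matrix flow are used in geometric integration~\cite{IN}, quantum dynamics and magnetic resonance~\cite{BCOR}, and Hamiltonian engineering~\cite{KZMK}. Their truncations stay in the Lie algebra. On the special orthogonal group $\so_n$, whose Lie algebra is the space $\skewm_n$ of real skew-symmetric matrices, they therefore give approximations that are exactly orthogonal.

Deng, Absil, Gallivan and Huang~\cite{DAGH} determined the set $\fS$ on which the derivative of $\exp:\skewm_n\to\so_n$ is singular, the \emph{tangent conjugate locus}. Write the eigenvalues of $A$ as $\pm\im\theta_1,\dots,\pm\im\theta_m$, $m=\lfloor n/2\rfloor$, with one more zero when $n$ is odd. The $\theta_i$ are the \emph{angles} of $A$. Then $A\in\fS$ exactly when a nonzero multiple of $2\pi$ occurs among the numbers $\theta_i\pm\theta_j$, $i\neq j$, or, for odd $n$, among the $\theta_i$. Around each $A\notin\fS$ they constructed a local inverse $\nlog_A$ of the exponential, the \emph{nearby logarithm}, and they computed the spectral distance from $A$ to $\fS$. For $n\geq 4$, the component of $\skewm_n\setminus\fS$ that contains zero is
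\begin{equation}\label{eq:S0}
\mathcal S_0=\{A\in\skewm_n:\ |\theta_i\pm\theta_j|<2\pi\text{ for all } i\neq j\}.
\end{equation}
It is strictly larger than the range $\{\|A\|_2<\pi\}$ of the principal logarithm.

This paper asks how far the nearby logarithm can be computed from its power series. Given an integrable velocity $Y:[0,1]\to\skewm_n$, define $Q_z$ and the coefficients $\Omega_j\in\skewm_n$ by
\begin{equation}\label{eq:series}
\dot Q_z=z\,Q_zY(t),\quad Q_z(0)=\exp(A),\qquad
\nlog_A\bigl(Q_z(1)\bigr)=A+\sum_{j\geq1}z^j\Omega_j\quad\text{for small } z,
\end{equation}
and let $R(A,Y)$ be the radius of convergence. For constant $Y$, this is the Taylor series of the nearby logarithm along the geodesic $\exp(A)\exp(zY)$. For $A=0$ and $z=1$ it is the Magnus series~\cite{Magnus}. If in addition $Y$ equals $2X_1$ on $[0,\frac12)$ and $2X_2$ on $[\frac12,1]$, it is the Baker--Campbell--Hausdorff (BCH) series of $(X_1,X_2)$, grouped by total degree.

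The radius is decided by complex values of $z$, where $Q_z(1)$ need not be normal and Weyl-type perturbation bounds for the angles fail. Nevertheless, the real set $\fS$ gives the exact answer in the worst case. For every norm $\nu$ invariant under conjugation by $\so_n$, $n\geq3$, and every $A\notin\fS$,
\begin{equation}\label{eq:main}
\inf_{Y\neq0}\ R(A,Y)\int_0^1\nu(Y(t))\,dt\;=\;\dist_\nu(A,\fS).
\end{equation}

\subsection{Related Work}

The standard convergence criterion for the Magnus series of a matrix function is
\begin{equation}\label{eq:MN}
\int_0^1\|Y(t)\|_2\,dt<\pi .
\end{equation}
It is due to Moan and Niesen~\cite{MN} for real matrices and to Casas~\cite{Casas} for complex ones. The BCH case goes back to unpublished work of Mityagin; see~\cite{LakosII}, where Lakos also gives growth estimates near the critical value. For general Banach--Lie algebras, the best universal constant lies between $2.427$ and $4$~\cite{LakosIII}. Recent work sharpens truncation errors~\cite{ACO,ACR}, and \eqref{eq:MN} remains the criterion in use, for example in~\cite{KZMK}. Casas~\cite{Casas} also relates the radius for an individual $Y$ to collisions of eigenvalues of $Q_z(1)$, which requires knowing the solution for complex $z$.

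The proofs of \eqref{eq:MN} keep the spectrum of $Q_z(1)$ away from the negative real axis and then use the principal logarithm. They cannot reach all of $\mathcal S_0$, in which one angle may pass through $\pi$. One can instead apply \eqref{eq:MN} in another representation, after subtracting a scalar matrix. This yields the case $A=0$ of the convergence result below for $\mathfrak{su}(n)$, for $\mathfrak{sp}(n)$, and for $\skewm_n$ with $n\leq6$, so those cases are not new. Section~\ref{sec:comparison} shows that no representation suffices when $n\geq7$.

The proof given here uses no eigenvalue enclosure. Its tools are classical: the Hartogs extension argument, the first-order optimality condition of control theory~\cite{AS}, and, for groups other than $\so_n$, a theorem of Panyushev on nilpotent orbits~\cite{Pan}.

\subsection{Contributions}

The results of this paper are as follows.
\begin{enumerate}
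\item Identity \eqref{eq:main} is proved for every nonabelian compact connected Lie group, every invariant norm and every $A\notin\fS$ (Theorems~\ref{thm:convergence} and~\ref{thm:exact}). If the Lie algebra is simple and $A\neq0$, geodesics alone give the infimum.
\item For real skew-symmetric $Y$ and $n\geq4$, the Magnus series is shown to converge when
\begin{equation}\label{eq:new}
\int_0^1\bigl(\vartheta_1(Y(t))+\vartheta_2(Y(t))\bigr)\,dt<2\pi,
\end{equation}
where $\vartheta_1\geq\vartheta_2$ are the two largest absolute angles. Condition \eqref{eq:MN} is \eqref{eq:new} with $\vartheta_2$ replaced by $\vartheta_1$.
\item Condition \eqref{eq:new} is shown to be optimal in the norm as well as in the constant: $\mathcal S_0$ is the largest unit ball of a norm on $\skewm_n$, invariant or not, for which length less than one guarantees convergence (Corollary~\ref{cor:magnus}).
\end{enumerate}

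\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and treats real velocities. Section~\ref{sec:sing} shows that the continuation of a logarithm can be obstructed only in the direction of a root vector. Section~\ref{sec:conv} deduces that complex multiples of $Y$ reach an obstruction no faster than real velocities do, and proves \eqref{eq:main}. Section~\ref{sec:skew} specializes the results to $\skewm_n$.

\section{Preliminaries and Notation}\label{sec:prelim}

This section recalls the root notation, which covers even and odd $n$ at once, and two facts about invariant norms. The structure theory of complex reductive groups used later can be found in~\cite{Hum}.

\subsection{Roots and Angles}

Throughout, $K$ is a nonabelian compact connected Lie group with Lie algebra $\fk$, and $G$ is its complexification, a matrix group with Lie algebra $\fg=\fk\oplus\im\fk$. The main example is $K=\so_n$, $n\geq3$, where $\fg$ consists of the complex skew-symmetric matrices. Fix an invariant inner product on $\fk$. Its complex \emph{bilinear} extension $(\cdot,\cdot)$ is invariant under $\Ad(g)X=gXg^{-1}$ for all $g\in G$. Put $|p|^2=(p,\bar p)$, where the bar is conjugation with respect to $\fk$.

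Let $\ft\subset\fk$ be a maximal abelian subalgebra. Every element of $\fk$ is $K$-conjugate to one in $\ft$. A \emph{root} is a nonzero real linear form $\alpha$ on $\ft$ for which there is a nonzero $E_\alpha\in\fg$ with $[X,E_\alpha]=\im\alpha(X)E_\alpha$ for all $X\in\ft$. The \emph{coroot} $H_\alpha\in\ft$ is orthogonal to $\ker\alpha$ and satisfies $\alpha(H_\alpha)=2$. For $\skewm_n$, the space $\ft$ consists of the real Schur forms. The roots are $\pm\theta_i\pm\theta_j$, $i\ne j$, whose coroots have two nonzero angles $\pm1$, and, for odd $n$, also $\pm\theta_i$, whose coroots have one nonzero angle $\pm2$.

The derivative of the exponential is $\mathrm D\exp(X)[Z]=e^X\mathcal L_X(Z)$ with $\mathcal L_X=(1-e^{-\ad X})/\ad X$. Set
\[
\cD:=\{X\in\fg:\mathcal L_X\text{ is invertible}\},\qquad \fS:=\fk\setminus\cD .
\]
An element $X\in\ft$ lies in $\fS$ if and only if $\alpha(X)\in2\pi\Z\setminus\{0\}$ for some root $\alpha$. For $X\in\cD$, let $\nlog_X$ be the holomorphic germ at $e^X$ that inverts $\exp$ and takes the value $X$. It is the complexification of the nearby logarithm of~\cite{DAGH}, and it defines \eqref{eq:series} for every $K$. A \emph{logarithm} on an open set $U\subset G$ is a holomorphic map $\sigma:U\to\fg$ with $\exp\circ\,\sigma=\mathrm{id}$. By the chain rule, it maps $U$ biholomorphically onto an open subset of $\cD$.

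\subsection{Invariant Norms}

From now on $\nu$ is an $\Ad(K)$-invariant norm on $\fk$, and $\cB$ is its closed unit ball. For the spectral norm on $\skewm_n$, the following formula is in~\cite{DAGH}.

\begin{lemma}\label{lem:distance}
For $A\in\ft$,
\begin{equation}\label{eq:distance}
\dist_\nu(A,\fS)=\min_{\alpha}\ \min_{l\in\Z\setminus\{0\}}\ \tfrac12\,|\alpha(A)-2\pi l|\,\nu(H_\alpha).
\end{equation}
\end{lemma}
\begin{proof}
The point $A+\frac12(2\pi l-\alpha(A))H_\alpha$ lies in $\fS$, which gives ``$\leq$''.

Let $X^+$ be the conjugate of $X\in\fk$ in a fixed closed Weyl chamber containing $A$. The Lidskii--Berezin--Gelfand inequality~\cite{BG} states that $\nu(X^+-S^+)\leq\nu(X-S)$ for $X,S\in\fk$. Indeed, the nonregular elements have codimension three, so a generic segment $X(s)$ avoids them. Along it, the derivative of $X(s)^+$ is the orthogonal projection onto $\ft$ of a conjugate of $\dot X(s)$. That projection is an average over the maximal torus and does not increase $\nu$.

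For $X\in\ft$, the reflection $X-\alpha(X)H_\alpha$ is conjugate to $X$, so $|\alpha(X)|\nu(H_\alpha)\leq2\nu(X)$. If $S\in\fS$, then $\alpha(S^+)=2\pi l$ for some $\alpha$ and $l\neq0$. Hence $\nu(A-S)\geq\nu(A-S^+)\geq\frac12|\alpha(A)-2\pi l|\nu(H_\alpha)$.
\end{proof}

\subsection{Lifts of Curves}

Fix $A\in\fk\setminus\fS$. An integrable velocity $Z:[0,\tau]\to\fg$ determines a curve by $\dot g=gZ$, $g(0)=e^A$. Its \emph{lift}, if there is one, is the unique continuous curve $\Omega:[0,\tau]\to\cD$ with $\Omega(0)=A$ and $\exp\Omega=g$. Equivalently, it is the solution in $\cD$ of
\begin{equation}\label{eq:lift}
\dot\Omega=\mathcal L_\Omega^{-1}(Z),\qquad\Omega(0)=A.
\end{equation}
The next lemma, a continuous relative of Thompson's exponential formula~\cite{Thompson}, settles the case of real velocities.

\begin{lemma}\label{lem:real}
Let $0<r<\dist_\nu(A,\fS)$. The set $\cX_r:=\Ad(K)(A+r\cB)$ is a compact subset of $\fk\setminus\fS$. Every velocity $Z:[0,\tau]\to\fk$ with $\int\nu(Z)\leq r$ has a lift, and this lift stays in $\cX_r$.
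\end{lemma}
\begin{proof}
The first claim holds because $\fS$ is conjugation invariant. Write $x/(1-e^{-x})=1+x\chi(x)$, where $\chi$ has poles only in $2\pi\im\Z\setminus\{0\}$. The maximal solution of \eqref{eq:lift} lies in $\fk$ and satisfies $\dot\Omega=Z+[\Omega,\Xi]$ with $\Xi=\chi(\ad\Omega)Z\in\fk$. Solve $\dot k=k\Xi$, $k(0)=I$, in $K$. Then
\[
\frac{d}{dt}\Ad(k)\Omega=\Ad(k)\bigl(\dot\Omega+[\Xi,\Omega]\bigr)=\Ad(k)Z ,
\]
so $\nu(\Ad(k)\Omega-A)\leq r$. The solution stays in the compact set $\cX_r\subset\cD$ and hence exists on all of $[0,\tau]$.
\end{proof}

\section{Singularities of the Complexified Logarithm}\label{sec:sing}

This section identifies the directions in which a logarithm on a small ball in $G$ can fail to extend. Lemma~\ref{lem:circular} gives the symmetry of these directions that drives the convergence proof.

\subsection{Root Vectors}

\begin{definition}
The \emph{cone of root vectors} $\cN\subset\fg$ is the closure of $\bigcup_\alpha\Ad(G)E_\alpha$.
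\end{definition}

The complex torus $T=\exp(\ft\oplus\im\ft)$ rescales each $E_\alpha$ by an arbitrary nonzero number. Hence each orbit $\Ad(G)E_\alpha$ is stable under nonzero complex scalars.

\begin{lemma}\label{lem:circular}
For $p\in\cN$ and $\phi\in\mathbb R$, there is $k\in K$ with $\Ad(k)p=e^{\im\phi}p$.
\end{lemma}
\begin{proof}
Since $K$ is compact, it suffices to treat $p$ in an orbit $\mathcal O=\Ad(G)E_\alpha$.

For $K=\so_n$ there is a direct argument. Here $p=xy^\T-yx^\T$ with $x,y\in\C^n$, $x\neq0$ and $x^\T x=x^\T y=0$. Subtracting a multiple of $x$ from $y$ gives also $\bar x^\T y=0$. The real and imaginary parts of $x$ are orthogonal and of equal length. A rotation in their plane multiplies $x$ by $e^{\im\phi}$ and fixes $y$.

In general, $(\ad E_\alpha)^4=0$ because a root string has at most four members. Panyushev~\cite{Pan} proved that the adjoint orbit of a nilpotent element $e$ of a complex semisimple Lie algebra contains a dense orbit of a Borel subgroup if and only if $(\ad e)^4=0$. Let $\mathcal P_a$ be the space of restrictions to $\mathcal O$ of homogeneous polynomials of degree $a$. Suppose that $\mathcal P_a$ and $\mathcal P_b$ have isomorphic irreducible submodules. The ratio of their highest weight vectors is invariant under the Borel subgroup, hence constant on $\mathcal O$. As $\mathcal O$ is a cone, $a=b$. By Schur's lemma, $\mathcal P_a\otimes\overline{\mathcal P_b}$ therefore has no nonzero $K$-invariant element when $a\neq b$.

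Split a $K$-invariant polynomial in $(p,\bar p)$ into bihomogeneous parts. Only the parts of bidegree $(a,a)$ survive on $\mathcal O$, so the polynomial takes the same value at $p$ and at $e^{\im\phi}p$. Such polynomials separate the orbits of the compact group $K$.
\end{proof}

\subsection{The Discriminant Hypersurface}

Let $\Delta(g)$ be the coefficient of $\lambda^{\dim\ft}$ in $\det(\lambda+1-\Ad(g))$, and let $\cH:=\{g\in G:\Delta(g)=0\}$. Let $N$ be the unipotent group of the positive roots. Every element of $G$ is conjugate to some $tu$ with $t\in T$ and $u\in N$, and
\[
\Delta(tu)=\prod_\alpha(1-t^\alpha),\qquad\text{where }\Ad(t)E_\alpha=t^\alpha E_\alpha .
\]
By the Jordan decomposition in $TN$, one may further assume that $u$ commutes with $t$. Tangent vectors at $g$ are written $g\xi$ with $\xi\in\fg$.

\begin{lemma}\label{lem:discriminant}
\begin{enumerate}[(i)]
\item A germ of a logarithm at a point of $G\setminus\cH$ continues analytically along every path in $G\setminus\cH$.
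\item At a smooth point $g$ of $\cH$, the tangent hyperplane is $\{g\xi:(p,\xi)=0\}$ for some nonzero $p\in\cN$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A point outside $\cH$ is conjugate to some $t\in T$ with all $t^\alpha\neq1$. By the implicit function theorem, on a small ball around it one has $g=c(g)e^{H(g)}c(g)^{-1}$ with holomorphic $c(g)\in G$ and $H(g)\in\ft\oplus\im\ft$. Any $X$ with $e^X=e^{H(g)}$ is fixed by $\Ad(e^{H(g)})$ and so lies in $\ft\oplus\im\ft$. Thus every germ of a logarithm in the ball has the form $\Ad(c(g))(H(g)+\Lambda)$, with $\Lambda$ in a fixed lattice, and it extends to the whole ball. This gives continuation along paths.

(ii) Let $tu\in\cH$, so that $t^\alpha=1$ for a positive root $\alpha$. Multiplying $t$ by $e^X$, for a small generic $X\in\ker\alpha$, arranges that $t^\beta\neq1$ for all $\beta\neq\pm\alpha$. The centralizer of $t$ in $N$ is then $\exp(\C E_\alpha)$. Consequently the conjugates of the elements $g=t\exp(cE_\alpha)$, with $t$ of this kind and $c\neq0$, are dense in $\cH$.

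Suppose that such a $g$ is a smooth point. The curves $e^{-s\xi}ge^{s\xi}$, $\xi\in\fg$, and $ge^{sX}$, $X\in\ker\alpha$, lie in $\cH$. So the tangent space, translated to $\fg$, contains $\ker\alpha$ and the range of $1-\Ad(g^{-1})$. This operator is invertible on the span of the $E_\beta$ with $\beta\neq\pm\alpha$. On the span of $E_\alpha,H_\alpha,E_{-\alpha}$ it equals $1-e^{-c\ad E_\alpha}$, whose range is spanned by $E_\alpha$ and $H_\alpha$. The tangent space therefore contains $\ft$ and all $E_\beta$ with $\beta\neq-\alpha$. These span the hyperplane $(E_\alpha,\xi)=0$. The claim follows by conjugation and continuity, since $\cN$ is a closed cone.
\end{proof}

\subsection{Extension across a Boundary Point}

A holomorphic map $\sigma$ on $U$ \emph{extends across} $b\in\partial U$ if some holomorphic map on a neighborhood $V$ of $b$ agrees with $\sigma$ on $U\cap V$. The next lemma is in the spirit of Zerner's continuation theorem~\cite{Zerner}. Its second case is an instance of a known fact on limits of tangent spaces, see~\cite{LT}. A direct proof is included.

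\begin{lemma}\label{lem:hartogs}
Let $V\subset\C^d$, $d\geq2$, be a ball around $0$, and let $\cH$ be the zero set of a holomorphic function $\Delta\not\equiv0$ on $V$. Let $U=\{x\in V:\varphi(x)>0\}$, where $\varphi$ is real and $C^1$, and $\varphi(x)=\re\ell(x)+o(|x|)$ for a complex linear form $\ell\neq0$. Let $\sigma$ be holomorphic on $U$, and suppose that its germs at points of $U\setminus\cH$ continue along every path in $V\setminus\cH$. Then $\sigma$ extends across $0$, or $\ker\ell$ is a limit of tangent hyperplanes of $\cH$ at smooth points that tend to $0$.
\end{lemma}
\begin{proof}
Let $\Delta_\mu$, of degree $\mu\geq0$, be the lowest nonzero homogeneous part of $\Delta$.

\emph{Case 1: $\Delta_\mu$ does not vanish identically on $\ker\ell$.} Choose linear coordinates $(w,\zeta)\in\C^{d-1}\times\C$ with $\ell=w_1$ and $\Delta_\mu(0,1)\neq0$. There are $C\geq1$ and $\eta>0$ such that $P=\{|w|<\eta/(2C),\ |\zeta|<\eta\}$ lies in $V$ and $\Delta$ has no zero in
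\[
P^*=\{(w,\zeta)\in P:|\zeta|>C|w|\}.
\]
Choose a neighborhood $V'\subset P$ of $0$ such that $U\cap V'$ is connected. On the disc $D_s=\{(se_1,\zeta):|\zeta|\leq2Cs\}$ one has $\varphi=s+o(s)$. Fix $s>0$ so small that $D_s\subset U\cap V'$.

The boundary circle of $D_s$ generates $\pi_1(P^*)$, and $\sigma$ is single-valued along it. Continuation from this circle therefore gives a single-valued holomorphic map $\sigma^*$ on $P^*$. Its Laurent coefficients in $\zeta$ are holomorphic in $w$. Those of negative index vanish for $w$ near $se_1$, because $\sigma$ is holomorphic near $D_s$, and so they vanish identically. Thus $\sigma^*$ extends to $P$. It agrees with $\sigma$ near $D_s$, hence on $U\cap V'$.

\emph{Case 2: $\Delta_\mu$ vanishes on $\ker\ell$.} Now choose coordinates $(w,\zeta)$ with $\ell=\zeta$, and write $\Delta_\mu=\zeta^aF$ with $a\geq1$ and $F(w,0)\not\equiv0$. Take a closed ball $W=\{|w-w_0|\leq\eta\}$ such that $F\neq0$ on $W\times\{|\zeta|\leq\eta\}$. As $s\to0$, the function $s^{-\mu}\Delta(sw,s\zeta)$ tends to $\Delta_\mu$ locally uniformly. By Rouch\'e's theorem, for small $s>0$ and $w\in W$ it has exactly $a$ zeros $\zeta_1(w),\dots,\zeta_a(w)$ in $|\zeta|<\eta$, counted with multiplicity. The continuous function $\psi=\sum_j|\zeta_j|^2$ tends to zero uniformly on $W$ as $s\to0$.

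Given $\gamma>0$, fix $s<\gamma$ so small that $\psi<\gamma\eta^2$ on $W$. Let $k$ be the largest number of distinct zeros for $w\in W$, and put
\[
\Theta(w)=\sum_{|J|=k}\ \prod_{i<j,\ i,j\in J}(\zeta_i(w)-\zeta_j(w))^2,\qquad J\subset\{1,\dots,a\}.
\]
This symmetric function is holomorphic, and it is nonzero exactly where there are $k$ distinct zeros. Near such an interior point the $\zeta_j$ are holomorphic, and their graphs, scaled by $s$, are smooth pieces of $\cH$.

The function $\psi-\gamma|w-w_0|^2$ is negative on $\partial W$ and nonnegative at $w_0$. So for small $\epsilon>0$, the function $\psi-\gamma|w-w_0|^2+\epsilon\log|\Theta|$ has its maximum on $W$ at an interior point $w$ with $\Theta(w)\neq0$. Its Laplacian is nonpositive there, that is,
\[
\sum_j|\nabla\zeta_j(w)|^2\leq\gamma(d-1).
\]
The tangent hyperplane of $\cH$ at $s(w,\zeta_1(w))$ is thus within $O(\sqrt\gamma)$ of $\{\zeta=0\}$. Let $\gamma\to0$.
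\end{proof}

Give $G$ the left-invariant Riemannian metric defined by $|\cdot|$, with distance $d_G$ and open balls $U(g,\rho)$. Fix $\rho_0>0$ smaller than its injectivity and convexity radii. Then two balls of radius at most $\rho_0$ have connected intersection.

\begin{definition}
For $X\in\cD$, the \emph{continuation radius} $\rho(X)$ is the largest $\rho\leq\rho_0$ such that $\nlog_X$ extends to a logarithm $\sigma_X$ on $U(e^X,\rho)$.
\end{definition}

For $X'$ near $X$, the germ of $\sigma_X$ at $e^{X'}$ is $\nlog_{X'}$, so $\rho(X')\geq\rho(X)-d_G(e^X,e^{X'})$. Hence $\rho$ is positive and lower semicontinuous.

\begin{proposition}\label{prop:obstruction}
There is a constant $c_0>0$ with the following property. If $\rho(X)<\rho_0$, then there is a smooth real function $f$ near $e^X$ such that:
\begin{enumerate}[(i)]
\item $\rho(X')\leq f(e^{X'})$ for all $X'$ near $X$, with equality at $X'=X$;
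\item $\mathrm Df(e^X)[e^X\xi]=-\re(q,\xi)$, where $|q-p|\leq c_0\rho(X)$ for some $p\in\cN$ with $|p|=1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $U=U(e^X,\rho(X))$. Suppose that $\sigma_X$ extends across every boundary point. By compactness there is $\eta>0$ such that, for each $x\in\overline U$, it extends from $U\cap U(x,3\eta)$ to $U(x,3\eta)$. The restrictions of these extensions to the balls $U(x,\eta)$ agree on overlaps by the identity theorem. This contradicts the maximality of $\rho(X)$. So there is a point $b\in\partial U$ across which $\sigma_X$ does not extend. Set $f=d_G(\cdot,b)$.

If $X'$ is near $X$ and $\rho(X')>f(e^{X'})$, then the domain of $\sigma_{X'}$ contains $b$. The maps $\sigma_{X'}$ and $\sigma_X$ agree near $e^{X'}$, hence on the connected intersection of their domains. Then $\sigma_X$ would extend across $b$. This proves (i).

Let $c(s)$ be the unit-speed minimizing geodesic from $e^X$ to $b$, and put $v=c^{-1}\dot c$. By left invariance, $v$ satisfies an autonomous equation on the unit sphere of $\fg$, so $|\dot v|\leq c_0$ for a constant $c_0$. Set $q=\overline{v(0)}$ and $p=\overline{v(\rho(X))}$, so that $|q-p|\leq c_0\rho(X)$. By the Gauss lemma, $\mathrm Df(e^X)$ has the stated form and $T_b\partial U=\{b\xi:\re(p,\xi)=0\}$. Apply Lemma~\ref{lem:hartogs} in a holomorphic chart at $b$; its hypothesis holds by Lemma~\ref{lem:discriminant}(i). It shows that $\{b\xi:(p,\xi)=0\}$ is a limit of tangent hyperplanes of $\cH$. Lemma~\ref{lem:discriminant}(ii) gives $p\in\cN$.
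\end{proof}

\section{Convergence of the Series: A Sharp Bound}\label{sec:conv}

This section proves \eqref{eq:main}. Real velocities of size one are allowed to compete with slightly smaller complex velocities in reducing the continuation radius. If the radius could become small, the best competitor would have to be real, and Lemma~\ref{lem:real} excludes this.

\subsection{Reduction to Real Velocities}

For a nonempty compact set $\cC\subset\fg$, write $h_\cC(p)=\max_{Z\in\cC}\re(p,Z)$.

\begin{proposition}\label{prop:compact}
Let $A\in\fk\setminus\fS$ and $0<r<\dist_\nu(A,\fS)$. Let $\cC\subset\fg$ be a nonempty compact set with
\begin{equation}\label{eq:dominated}
h_\cC(p)<h_\cB(p)\qquad\text{for all } p\in\cN\setminus\{0\}.
\end{equation}
Then all measurable velocities $Z:[0,r]\to\cV:=\conv(\cB\cup\cC)$ have lifts, and these lifts lie in one compact subset of $\cD$.
\end{proposition}
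\begin{proof}
\emph{Step 1: constants.} By Gronwall's inequality there is $M\geq1$ such that $\Ad(g(t)^{-1}g(t'))$ has norm at most $M$ for all these velocities and all $t,t'\in[0,r]$. The function $h_\cB-h_\cC$ is Lipschitz, with a constant $c_1>0$. By \eqref{eq:dominated} and homogeneity, it is at least $c_2|p|$ on $\cN$ for some $c_2>0$. Choose $\rho_1\in(0,\rho_0)$ with
\begin{equation}\label{eq:rho1}
c_0c_1M\rho_1\leq c_2/M\qquad\text{and}\qquad\rho\geq\rho_1\ \text{ on }\cX_r .
\end{equation}
Call $\tau\in[0,r]$ \emph{admissible} if all velocities $[0,\tau]\to\cV$ have lifts in one compact subset of $\cD$. Let $\cR_\tau$ then be the set of their endpoints. This set is compact: the velocities form a weak-$*$ compact subset of $L^\infty$, their lifts are uniformly Lipschitz, and \eqref{eq:lift} passes to the limit because it is linear in $Z$.

\emph{Step 2: if $\tau$ is admissible, then $\rho\geq\rho_1$ on $\cR_\tau$.} Let $X$ minimize $\rho$ on $\cR_\tau$, and let $Z$ be a velocity, with curve $g$, whose lift ends at $X$. Suppose that $\rho(X)<\rho_1$, and take $f,q,p$ from Proposition~\ref{prop:obstruction}. Put
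\[
q(t)=\Ad\bigl(g(t)^{-1}g(\tau)\bigr)q,\qquad p(t)=\Ad\bigl(g(t)^{-1}g(\tau)\bigr)p\in\cN .
\]
Let $W:[0,\tau]\to\cV$ be measurable. For $0\leq s\leq1$, let $g_s$ be the curve with velocity $Z+s(W-Z)$, and let $X_s\in\cR_\tau$ be the endpoint of its lift. Since $X_s\to X$ as $s\to0$, for small $s$ it holds that
\[
f(g_s(\tau))\geq\rho(X_s)\geq\rho(X)=f(g(\tau)).
\]
Variation of constants gives
\[
g(\tau)^{-1}\,\partial_sg_s(\tau)\big|_{s=0}=\int_0^\tau\Ad\bigl(g(\tau)^{-1}g(t)\bigr)\bigl(W(t)-Z(t)\bigr)\,dt .
\]
By the invariance of the bilinear form, $\int_0^\tau\re(q(t),W(t)-Z(t))\,dt\leq0$. Let $W$ equal an element of a countable dense subset of $\cV$ on an arbitrary measurable set, and equal $Z$ elsewhere. This yields the maximum condition
\begin{equation}\label{eq:pmp}
\re(q(t),Z(t))=h_\cV(q(t))\qquad\text{for almost every } t .
\end{equation}
On the other hand, $|p(t)|\geq1/M$ and $|q(t)-p(t)|<c_0M\rho_1$. By \eqref{eq:rho1},
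\[
h_\cB(q(t))-h_\cC(q(t))>c_2/M-c_0c_1M\rho_1\geq0 .
\]
So every maximizer of $\re(q(t),\cdot)$ on $\conv(\cB\cup\cC)$ belongs to $\cB$, and \eqref{eq:pmp} forces $Z(t)\in\cB$ almost everywhere. Lemma~\ref{lem:real} gives $X\in\cX_r$, whence $\rho(X)\geq\rho_1$. This is a contradiction.

\emph{Step 3: continuation.} Choose $\epsilon>0$ with $\epsilon\max_{Z\in\cV}|Z|\leq\rho_1/3$, and let $\tau$ be admissible. By Step 2, $\cR_\tau$ is covered by finitely many open sets $\sigma_{X_i}(U(e^{X_i},\rho_1/3))$ with $X_i\in\cR_\tau$. A lift that lies in the $i$th set at time $\tau$ continues as $\sigma_{X_i}(g(t))$ for a further time $\epsilon$. It stays in the image under $\sigma_{X_i}$ of the closed ball of radius $2\rho_1/3$, a compact subset of $\cD$. Thus $\min(\tau+\epsilon,r)$ is admissible. Since $0$ is admissible, so is $r$.
\end{proof}

\begin{theorem}\label{thm:convergence}
Let $\nu$ be an invariant norm on $\fk$, let $A\in\fk\setminus\fS$, and let $0<r<\dist_\nu(A,\fS)$. There is a constant $C$, depending only on $\fk$, $\nu$, $A$ and $r$, such that for every integrable $Y:[0,1]\to\fk$ the coefficients in \eqref{eq:series} satisfy
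\begin{equation}\label{eq:bound}
\nu(\Omega_j)\leq C\,(L/r)^j\quad(j\geq1),\qquad L:=\int_0^1\nu(Y(t))\,dt .
\end{equation}
In particular, $R(A,Y)\geq\dist_\nu(A,\fS)/L$. If $L<\dist_\nu(A,\fS)$, then $A+\sum_j\Omega_j$ converges absolutely to the endpoint of the lift of $t\mapsto Q_1(t)$.
\end{theorem}
\begin{proof}
Choose $r<r'<\dist_\nu(A,\fS)$, and put $\kappa=r/r'<1$ and $\cC=\{zX:z\in\C,\ |z|\leq\kappa,\ X\in\cB\}$. The function $h_\cB$ is $\Ad(K)$-invariant. For $p\in\cN\setminus\{0\}$, Lemma~\ref{lem:circular} therefore gives
\[
h_\cB(p)=\max_\phi h_\cB(e^{\im\phi}p)=\max_{X\in\cB}|(p,X)|>0,\qquad h_\cC(p)=\kappa\,h_\cB(p).
\]
Hence Proposition~\ref{prop:compact} applies on $[0,r']$.

Assume $L>0$, the other case being trivial. Reparametrization by arc length leaves every $Q_z(1)$ unchanged, so assume also that $\nu(Y(t))\leq L$ for all $t$. For $|z|\leq r/L$, the velocity $t\mapsto(z/r')Y(t/r')$ on $[0,r']$ takes values in $\cC$, and its curve ends at $Q_z(1)$. The endpoint of its lift is bounded independently of $z$ and $Y$. It is holomorphic in $z$, by the dependence of \eqref{eq:lift} on parameters, and it equals $\nlog_A(Q_z(1))$ for small $z$. Cauchy's estimate gives \eqref{eq:bound}. The other claims follow by letting $r$ increase to $\dist_\nu(A,\fS)$.
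\end{proof}

Proposition~\ref{prop:compact} also contains \eqref{eq:MN} for arbitrary complex matrices. Take $K=U(n)$, $(X,Z)=-\tr(XZ)$ and $\nu=\|\cdot\|_2$, so that $\dist_\nu(0,\fS)=\pi$. The cone $\cN$ consists of the matrices $xy^*$ with $y^*x=0$, and $h_\cB(xy^*)=|x||y|$. Hence \eqref{eq:dominated} holds for $\cC=\{Z\in\C^{n\times n}:\|Z\|_2\leq\kappa\}$ whenever $\kappa<1$.

\subsection{Divergence Beyond the Distance}

Divergence already occurs in the subalgebra of a single root, as in the known $2\times2$ examples for $A=0$ reviewed in~\cite{LakosII}. A root $\alpha$ determines a subalgebra $\fk_\alpha=\ker\alpha\oplus\mathfrak{su}(2)$ of $\fk$ that contains $\ft$ and has center $\ker\alpha$. Identify $\mathfrak{su}(2)$ with the imaginary quaternions, written as $2\times2$ matrices, so that $H_\alpha=\qi$. For $X\in\ft$ put
\[
\qi_\phi=\qi\cos\phi+\qj\sin\phi,\qquad X^\phi=X+\tfrac12\alpha(X)(\qi_\phi-\qi).
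\]
The element $X^\phi$ is $K$-conjugate to $X$ and tends to $X$ as $\phi\to0$.

\begin{lemma}\label{lem:divergence}
Let $A\in\ft\setminus\fS$ and $X_1,X_2\in\ft$. Let $\alpha$ be a root with $\alpha(X_2)\notin2\pi\Z$, and suppose that $s=1$ is the least $s\geq0$ for which $\alpha(A+sX_1+sX_2)\in2\pi\Z\setminus\{0\}$. Let $Y_\phi$ equal $2X_1$ on $[0,\frac12)$ and $2X_2^\phi$ on $[\frac12,1]$. Then $\limsup_{\phi\downarrow0}R(A,Y_\phi)\leq1$.
\end{lemma}
\begin{proof}
Put $a=\alpha(A)/2$, $x_i=\alpha(X_i)/2$ and $x=x_1+x_2$. Then $x\neq0$ and $a+x=l\pi$ with an integer $l\neq0$. Define
\[
M_\phi(z)=e^{(a+zx_1)\qi}\,e^{zx_2\qi_\phi}\in SL_2(\C),\qquad f_\phi=\tfrac12\tr M_\phi .
\]
As $\phi\to0$, $f_\phi(z)\to\cos(a+zx)$ locally uniformly. By Hurwitz's theorem there are points $z_\phi\to1$ with $f_\phi(z_\phi)=(-1)^l$.

Suppose that $R(A,Y_\phi)>|z_\phi|$ along a sequence $\phi\downarrow0$. Equation \eqref{eq:lift} preserves the complexification of $\fk_\alpha$ and splits over its two summands. So the $\mathfrak{sl}_2(\C)$-component $\omega_\phi(z)$ of the sum of the series satisfies $\omega_\phi(0)=a\qi$ and $\exp\omega_\phi=M_\phi$, first near zero and then on the whole disc of convergence. Write the eigenvalues of $\omega_\phi(sz_\phi)$, $0\leq s\leq1$, as $\pm\im w(s)$. Then $|\re w|$ is continuous and $\cos w(s)=f_\phi(sz_\phi)$.

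Fix $s_0\in(0,1)$ with $|x|(1-s_0)<\frac12$. The exponential of $\mathfrak{sl}_2(\C)$ is nonsingular along $(a+sx)\qi$, $0\leq s\leq s_0$. Continuous dependence of lifts gives $\omega_\phi(s_0z_\phi)\to(a+s_0x)\qi$, so $|\re w(s_0)|>\pi/2$ for small $\phi$. For small $\phi$ one also has $\re f_\phi(sz_\phi)\neq0$ on $[s_0,1]$, and thus $|\re w|\neq\pi/2$ on this interval. Consequently $|\re w(1)|>\pi/2$.

Since $\cos w(1)=\pm1$, it follows that $w(1)\in\pi\Z\setminus\{0\}$. Then $\omega_\phi(z_\phi)$ is diagonalizable and $M_\phi(z_\phi)=\pm I$, that is, $e^{z_\phi x_2\qi_\phi}=\pm e^{-(a+z_\phi x_1)\qi}$. Comparing the coefficients of $\qj$ gives $\sin(z_\phi x_2)\sin\phi=0$. This is false for small $\phi>0$, because $\sin x_2\neq0$.
\end{proof}

\begin{theorem}\label{thm:exact}
For every invariant norm $\nu$ on $\fk$ and every $A\in\fk\setminus\fS$,
\[
\inf_{Y}\ R(A,Y)\int_0^1\nu(Y(t))\,dt=\dist_\nu(A,\fS),
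\]
where $Y$ ranges over the nonzero elements of $L^1([0,1],\fk)$. The infimum is the same over step functions with two steps. If $\fk$ is simple and $A\neq0$, it is the same over constant $Y$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:convergence} gives ``$\geq$''. Assume $A\in\ft$, let $(\alpha,l)$ attain the minimum in \eqref{eq:distance}, and put $X=\frac12(2\pi l-\alpha(A))H_\alpha$. Then $\nu(X)=\dist_\nu(A,\fS)$. Since $l$ is a nonzero integer nearest to $\alpha(A)/(2\pi)$, one has $0<|\alpha(X)|\leq2\pi$, with equality only if $\alpha(A)=0$. Lemma~\ref{lem:divergence} applies to $X_1=X_2=X/2$, and $\int\nu(Y_\phi)=\nu(X)$. This gives ``$\leq$''.

Let $\fk$ be simple and $A\neq0$. The Weyl group orbit of $\alpha$ spans the dual of $\ft$, so it contains a root $\beta$ with $\beta(A)\neq0$, and $\nu(H_\beta)=\nu(H_\alpha)$. If $\alpha(A)$ were zero, $\beta$ would give a smaller value in \eqref{eq:distance}. Hence $|\alpha(X)|<2\pi$, and the lemma applies to $X_1=0$, $X_2=X$. The resulting series is that of the constant velocity $X^\phi$.
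\end{proof}

\section{The Series on Skew-Symmetric Matrices}\label{sec:skew}

This section expresses the results in terms of angles and compares them with \eqref{eq:MN}. Throughout, $\fk=\skewm_n$ with $n\geq4$.

\subsection{Explicit Criteria}

The operator norm of $\ad X$ is the largest value of a root at the Schur form of $X$. Thus
\[
\|X\|_{\ad}:=\vartheta_1(X)+\vartheta_2(X)
\]
is an invariant norm, and $\mathcal S_0$ is its open ball of radius $2\pi$. For $A\notin\fS$ with angles $\theta_i$, put
\[
\delta_\pm=\min_{i\neq j,\ l\neq0}|\theta_i\pm\theta_j-2\pi l|,\qquad
\delta_*=\begin{cases}\min_{i,\ l\neq0}|\theta_i-2\pi l|&n\text{ odd},\\ \infty&n\text{ even},\end{cases}
\]
where $l$ runs over integers and the first minimum is also over the sign. Table~\ref{tab:radii} lists the bounds given by Lemma~\ref{lem:distance} and Theorem~\ref{thm:exact}. Its first row is the distance computed in~\cite{DAGH}. For $n\geq5$ and $A\neq0$, that distance is therefore the infimum of the radii of convergence of $z\mapsto\nlog_A(e^Ae^{zY})$ over $Y\in\skewm_n$ with $\|Y\|_2=1$.

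\begin{table}[htbp]
\centering
\caption{Largest $c$ such that $\int\nu(Y)<c$ guarantees convergence of \eqref{eq:series} at $z=1$.}\label{tab:radii}
\begin{tabular}{|l|c|c|c|}
\hline
Norm $\nu$ & Any $A\notin\fS$ & $A=0$ & Bound for $A=0$ from \eqref{eq:MN}\\
\hline
Spectral & $\min(\delta_\pm/2,\ \delta_*)$ & $\pi$ & $\pi$\\
Frobenius & $\min(\delta_\pm,\ \sqrt2\,\delta_*)$ & $2\pi$ & $\sqrt2\,\pi$\\
$\vartheta_1+\vartheta_2$ & $\min(\delta_\pm,\ \delta_*)$ & $2\pi$ & $\pi$\\
\hline
\end{tabular}
\end{table}

\begin{corollary}\label{cor:magnus}
Let $n\geq4$.
\begin{enumerate}[(i)]
\item The Magnus series of an integrable $Y:[0,1]\to\skewm_n$ converges absolutely if $\int\|Y\|_{\ad}<2\pi$. Its sum is a logarithm of $Q_1(1)$ that lies in $\mathcal S_0$.
\item Let $\mu$ be any norm on $\skewm_n$. The condition $\int\mu(Y)<1$ guarantees convergence of the Magnus series if and only if the open unit ball of $\mu$ is contained in $\mathcal S_0$.
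\item The BCH series of $X_1,X_2\in\skewm_n$ converges if $\|X_1\|_{\ad}+\|X_2\|_{\ad}<2\pi$. If $n\geq5$, both matrices are nonzero and this sum exceeds $2\pi$, then the BCH series of $(X_1,PX_2P^\T)$ diverges for some $P\in\so_n$.
\end{enumerate}
\end{corollary}
\begin{proof}
Statement (i) is Theorem~\ref{thm:convergence} together with Lemma~\ref{lem:real}, for $A=0$ and $\nu=\|\cdot\|_{\ad}$. It implies the convergence claims in (ii) and (iii).

If the inclusion in (ii) fails, there is $X$ with $\mu(X)<1$ and $\|X\|_{\ad}=2\pi$. Choose $\ft$ containing $X$ and a root with $\alpha(X)=2\pi$. Apply Lemma~\ref{lem:divergence} with $X_1=X_2=X/2$, and fix $1<c<1/\mu(X)$. For small $\phi>0$, the velocity $cY_\phi$ satisfies $\int\mu(cY_\phi)<1$ and $R(0,cY_\phi)<1$.

For the rest of (iii), note that $\skewm_n$ is simple for $n\geq5$. Conjugate $X_1$ and $X_2$ separately into one closed Weyl chamber. The highest root $\alpha$ then satisfies $\alpha(X_i)=\|X_i\|_{\ad}>0$ for $i=1,2$. Lemma~\ref{lem:divergence} applies to $cX_1$ and $cX_2$ with $c=2\pi/\alpha(X_1+X_2)<1$. Hence the series of $(X_1,X_2^\phi)$ has radius less than one for small $\phi>0$. A simultaneous conjugation restores the original $X_1$.
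\end{proof}

\subsection{Comparison with the Spectral Criterion}\label{sec:comparison}

The terms of the Magnus series are Lie polynomials in the values of $Y$, integrated over time, so \eqref{eq:MN} may be applied in any faithful representation. For $n\geq7$ this still does not give \eqref{eq:new}. Let $Y(t)$ have arbitrary measurable Schur vectors and the angles
\[
(0.8\pi,\,0.8\pi,\,0.8\pi,\,0,\dots,0)\ \text{ for } t<\tfrac12,\qquad(2.2\pi,\,0,\dots,0)\ \text{ for } t\geq\tfrac12 .
\]
Then $\int\|Y\|_{\ad}=1.9\pi$, and the series converges by Corollary~\ref{cor:magnus}, although $\int\|Y\|_2=1.5\pi$.

Consider a nontrivial irreducible representation with highest weight $(\lambda_1,\dots,\lambda_m)$. If $\lambda_1\geq1$, the second half of the interval alone contributes at least $1.1\pi$ to the integral of the operator norm. Otherwise the representation is a spin or half-spin representation, and the integral is at least $0.6\pi+0.55\pi=1.15\pi$. Each $Y(t)$ is conjugate to $-Y(t)$ in $\so_n$, so subtracting scalar matrices does not lower these bounds. Thus \eqref{eq:MN} fails in every nontrivial finite-dimensional representation.

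\section{Conclusion}

The distance from $A$ to the tangent conjugate locus, in any invariant norm, is the exact length up to which the series of the nearby logarithm is guaranteed to converge. The reason is that the logarithm is obstructed only along root vectors, and on a root vector a complex phase acts as a real rotation. At $A=0$ and for $n\geq4$, the component $\mathcal S_0$ takes the place of the range of the principal logarithm as the optimal norm ball for the Magnus series of skew-symmetric matrices. The constant $C$ in \eqref{eq:bound} comes from a compactness argument, so the proof gives the geometric rate but no explicit error bound. Convergence at the critical length is not addressed.

\end{document}
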